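\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ms}{R_{\mathrm{ms}}}
\newcommand{\msl}{R_{\mathrm{ms}}^{\mathrm{lin}}}

\title{Coding Across Libraries Can Beat Memory-Sharing in Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-library coded caching, each of $K$ users requests one file from each of several libraries. Sahraei and Gastpar conjectured that, when the files within each library have equal size, it is optimal to partition the caches and serve the libraries separately. We construct codes that mix two libraries in the caches and do better. For every $K\ge3$ and two libraries of $N$ and $K$ files with $K/2<N<K$, our codes are optimal among all codes on an explicit interval of cache sizes. On this interval they strictly outperform memory-sharing of any codes whose placement or delivery is linear. This disproves the conjecture for such codes, and leaves it open for codes that are nonlinear in both phases. If one file may be longer than the others in its library, no linearity is needed: for every $K\ge3$ we give a network of this kind in which coding across libraries outperforms memory-sharing of arbitrary codes.
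\end{abstract}

\section{Introduction}

A cache in a content delivery network usually holds data from more than one provider. Coded caching \cite{mn} reduces the peak traffic generated by a single collection of files, and the simplest way to apply it to several collections is \emph{memory-sharing}: each collection receives its own part of every cache and its own code. Whether anything is lost in this way is the direct-sum question for coded caching.

Sahraei and Gastpar \cite{sg} posed this question for a server with several \emph{libraries} and users who request one file from each. Assuming equal file sizes within each library, they proved that memory-sharing is optimal if all libraries have the same number of files. They conjectured that it stays optimal for arbitrary numbers of files, so that coding across libraries would never help.

We show that it can help. Our first result concerns the setting of the conjecture, with $K\ge3$ users and two libraries of $N$ and $K$ files, where $K/2<N<K$. For any ratio between the two file sizes, we give a linear code that is information-theoretically optimal on an interval of cache sizes. Memory-sharing is strictly worse on this interval whenever the code of the $K$-file library has a linear placement or a linear delivery. We do not rule out that codes which are nonlinear in both phases close the gap. Our second result needs no linearity. It is set in the general model of \cite{sg}, in which file sizes may vary within a library. For every $K\ge3$, a single longer file suffices to make memory-sharing of arbitrary codes suboptimal.

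Both constructions rest on one idea. Symbols of one library are added to the cached symbols of the other, which takes no extra memory. The users with the same request compete for the same missing data, but a user who is alone in requesting a file can use the added symbols to obtain part of it. The gains in our three-user examples are modest, about $1\%$ and $4.5\%$. Their significance is structural: in these settings optimal single-library codes do not combine into an optimal code, and providers who separate their networks pay for it in rate.

For the related multi-level model, Hachem, Karamchandani and Diggavi \cite{hkd} compare memory-sharing with other strategies up to constant factors. We know of no earlier example of a strict loss in the model of \cite{sg}. Our first code builds on the coded placements of Chen, Fan and Letaief \cite{cfl} and G\'omez-Vilardeb\'o \cite{gv}. Using polynomial evaluations to postpone the choice of a subset until delivery is in the spirit of hotplug caching \cite{mt,tun}. Closest to our converse for a single library is the work of Cao and Xu \cite{cx}, who followed Tian \cite{tian} and determined the linear tradeoff for three files and three users by means of common information \cite{hrsv}. We use the same tool to locate one corner point for every $K$, assuming linearity in only one phase.

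Section~\ref{sec:example} presents the smallest example and Section~\ref{sec:formal} fixes the model. Section~\ref{sec:main} contains the first code and the converse bounds. The two separations are proved in Section~\ref{sec:sub}.

\section{Motivating Example}
\label{sec:example}

Take three users and work over $\mathbb F_3$. Library 1 has two files $A,B$ of one symbol each. Library 2 has three files $C,D,E$ of three symbols each. User $k$ stores the two symbols
\[
A+B+D_k-C_k,\qquad A+B+E_k-D_k .
\]
The negative of their sum is $A+B+C_k-E_k$, so the user knows this as well. Suppose the requests are $\{A,C\}$, $\{A,D\}$ and $\{B,E\}$. The server sends the six symbols
\[
A,\quad C_3,\quad D_3,\quad E_1-B,\quad E_2+B,\quad B+D_1-C_2 .
\]
Every user first removes $A$ from the cache. User 3 then finds $B$ and $E_3$ there, and obtains $E_1,E_2$ from the broadcast. User 1 computes
\[
(E_1-B)-(B+E_1-D_1)=B+D_1,
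\]
which yields $C_1$ from the cache and $C_2$ from the last symbol. User 2 computes $(E_2+B)+(B+C_2-E_2)=C_2-B$, which yields $D_2$ and $D_1$. Users 1 and 2 never learn $B$. We will see that six symbols suffice for all requests and that no code needs fewer.

Now give the libraries separate memories $M_1+M_2=2$, with rates $R_1,R_2$. Tian's bounds $2M_1+R_1\ge2$ and $3M_1+3R_1\ge5$ \cite{tian} imply $R_1+\frac53M_1\ge\frac{17}9$. For linear codes, the bound $10M+6R\ge15$ of Cao and Xu \cite{cx}, scaled to files of size three, reads $R_2+\frac53M_2\ge\frac{15}2$. Hence memory-sharing of linear codes needs $R_1+R_2\ge6+\frac1{18}$.

\section{Statement of the Problem}
\label{sec:formal}

We use the model of \cite{sg} with two libraries. All files are independent and uniform, and a file of size $\alpha$ has $\alpha F$ bits. Our statements are invariant under a common scaling of sizes, memory and rate, so we do not normalize the sizes. In the placement phase, user $k\in[K]=\{1,\dots,K\}$ stores a function $Z_k$ of all the files, of at most $MF$ bits. Each user then requests one file from each library. In the delivery phase, the server broadcasts a function $X$ of the files and the requests, of at most $RF$ bits. User $k$ must recover both requested files from $(X,Z_k)$.

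A pair $(M,R)$ is achievable if there are codes whose error probability tends to zero as $F\to\infty$, for every choice of requests. Let $R^*(M)$ be the infimum of the achievable rates, and let $R_\ell^*(M)$ be the same quantity for Library $\ell$ alone. The best rate of memory-sharing is
\[
\ms(M)=\inf_{M_1+M_2=M}\big(R_1^*(M_1)+R_2^*(M_2)\big).
\]
Clearly $R^*\le\ms$. The conjecture of \cite{sg} asserts equality when the files within each library have equal size.

A code is \emph{linear in one phase} if the files are vectors over a finite field and either all caches or all broadcasts are linear functions of the files. The other phase and the decoders are arbitrary. We write $\msl(M)$ for the best rate of memory-sharing when the code of Library 2 is linear in one phase. The code of Library 1 remains unrestricted.

In converse proofs we divide entropies by $F$ and take limits along a subsequence on which the finitely many entropies involved converge. By Fano's inequality, decoding may then be treated as exact. A subscript with a minus sign denotes omission. For example, $Z_{-u}$ is the collection of all caches except $Z_u$.

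\section{General Results: Achievability and Converse Bounds}
\label{sec:main}

Throughout this section and Section~\ref{sec:equal}, let $K\ge3$ and $K/2<N<K$. Library 1 has files $A_1,\dots,A_N$ of size $\alpha_1$, and Library 2 has files $B_1,\dots,B_K$ of size $\alpha_2$. Put
\[
(j,f,\mu)=\begin{cases}(1,\,1,\,1/K)&\text{if }N=K-1,\\ (2N-K,\,K,\,0)&\text{if }N\le K-2,\end{cases}
\]
and $m=K-j$. Note that $1\le j\le 2N-K$ and $m\ge2$. Finally, let
\[
\Lambda=N\alpha_1+\Big(K-\frac1K\Big)\alpha_2 .
\]

\subsection{Achievability}

Each cache will be a polynomial to which every file of Library 2 contributes a multiple of its own linear factor. Library 1 enters through the constant term.

\begin{theorem}
\label{thm:ach}
Let $(\alpha_1,\alpha_2)=(f,K(m-1))$. Over any field with at least $K$ elements, there is a zero-error linear code with $M=m$ and $R=\Lambda-(K-1)m$.
\end{theorem}

\begin{IEEEproof}
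\emph{Placement.} Fix distinct field elements $\beta_1,\dots,\beta_K$. Write $A_i=(A_{i,1},\dots,A_{i,K})$. If $N\le K-2$, these are the $K$ symbols of the file. If $N=K-1$, they are $K$ copies of its only symbol. Write $B_n=(B_{n,1},\dots,B_{n,K})$, where each $B_{n,k}$ is a polynomial in $t$ of degree at most $m-2$. User $k$ stores the $m$ coefficients of
\begin{equation}
Z_k(t)=\sum_{i=1}^NA_{i,k}+\sum_{n=1}^K(t-\beta_n)B_{n,k}(t).
\label{eq:place}
\end{equation}

\emph{Delivery.} The possible contents $w$ of the two libraries form a vector space of dimension $Nf+K^2(m-1)$. For given requests, call a subspace $\mathcal K$ \emph{admissible} if, for every user $k$ and every $w\in\mathcal K$ with $Z_k=0$, both files requested by $k$ are zero in $w$. If $\mathcal K$ is admissible, the server can send the coset of the true contents modulo $\mathcal K$. Indeed, two contents that give the same coset and the same $Z_k$ agree on the files requested by $k$. Since
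\[
Nf+K^2(m-1)-(Km-1)=\Lambda-(K-1)m,
\]
it suffices to find an admissible subspace of dimension at least $Km-1$. Let user $k$ request $B_{d_k}$ from Library 2.

\emph{Case 1: at least two files of Library 2 are not requested.} Let two such files be arbitrary and all other files be zero. This subspace is admissible and has dimension $2K(m-1)\ge Km$.

\emph{Case 2: exactly one file $B_r$ is not requested.} Let $B_r$ be arbitrary and Library 1 be zero. For $n\ne r$ choose a constant $c_n$, and put $B_{n,k}=c_n$ if $d_k=n$ and $B_{n,k}=0$ otherwise. The dimension is $K(m-1)+K-1=Km-1$. We have $Z_k(\beta_r)=(\beta_r-\beta_{d_k})c_{d_k}$, so $Z_k=0$ forces $B_{d_k}=0$.

\emph{Case 3: the $d_k$ are distinct.} We first choose a set $S$ of $j$ users and, for each $s\in S$, a file $A_{a(s)}$ that no user other than $s$ requests. If some file of Library 1 is not requested at all, we take any $S$ and use that file for every $s$. Otherwise, let $n_1$ files of Library 1 be requested exactly once. Then $n_1+2(N-n_1)\le K$, so $n_1\ge j$, and we take $j$ of these files together with their users.

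Let $T=[K]\setminus S$, so that $|T|=m$, and put $\gamma_k=\beta_{d_k}$. For $k\in T$ let $J_k(t)$ be a nonzero constant multiple of
\[
\prod_{u\in T\setminus\{k\}}(t-\gamma_u).
\]
If $N=K-1$, then $S=\{s\}$ and we choose the constant so that $J_k(\gamma_s)=1$. Let $P=[K]$ if $N=K-1$, and $P=T$ otherwise.

The subspace is parametrized by polynomials $b_1,\dots,b_K$ of degree at most $m-2$ and scalars $y_1,\dots,y_K$ with $\sum_{u\in P}y_u=0$. These are $Km-1$ free parameters. Set $B_{d_k,k}=b_k$ for all $k$, and
\[
B_{d_u,k}=y_u\frac{J_k(t)}{t-\gamma_u}\qquad(u,k\in T,\ u\ne k).
\]
If $N\le K-2$, set $A_{a(s),s}=y_s$ for $s\in S$. If $N=K-1$, set $A_{a(s)}=(y_s,\dots,y_s)$ and
\[
B_{d_s,k}=y_s\frac{J_k(t)-1}{t-\gamma_s}\qquad(k\in T).
\]
All remaining entries are zero. The quotients are polynomials of degree at most $m-2$. Substituting in \eqref{eq:place} and using $\sum_{u\in P\setminus\{k\}}y_u=-y_k$ for $k\in T$, we find in both cases
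\[
Z_k(t)=\begin{cases}y_k+(t-\gamma_k)b_k&\text{if }k\in S,\\ -y_kJ_k(t)+(t-\gamma_k)b_k&\text{if }k\in T.\end{cases}
\]
Since $J_k(\gamma_k)\ne0$, the equation $Z_k=0$ forces $y_k=0$ and then $b_k=0$. In particular the parametrization is injective. Every entry of the two files requested by $k$ is either $b_k$ or a multiple of $y_k$; for Library 1 this follows from the choice of the $a(s)$. Hence the subspace is admissible.
\end{IEEEproof}

Section~\ref{sec:example} is the case $K=3$, $N=2$. Case 2 is a delivery in the style of \cite{cfl}. Without Library 1, Case 3 needs $T=[K]$, and the construction reduces to one of the codes of \cite{gv}. The role of Library 1 is to allow $m<K$.

\subsection{Converse}

We first show that the code above is optimal. The argument adapts a known single-library bound \cite{stc,yma}.

\begin{theorem}
\label{thm:conv}
For all $\alpha_1,\alpha_2$, every achievable pair satisfies $R+(K-1)M\ge\Lambda$.
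\end{theorem}

\begin{IEEEproof}
Let $V$ consist of all files except $B_K$. Fix a user $u$ and let it request $B_K$. As $N\le K-1$, the other users can together request all of $V$. For these requests,
\begin{align*}
N\alpha_1+K\alpha_2&=H(X,Z_{-u})+H(Z_u|X,Z_{-u})\\
&\le R+(K-1)M+H(Z_u|Z_{-u},V).
\end{align*}
By the chain rule, $\sum_uH(Z_u|Z_{-u},V)\le H(Z_1,\dots,Z_K|V)\le\alpha_2$. Averaging over $u$ gives the claim.
\end{IEEEproof}

Memory-sharing meets this bound only if each library meets its own share of it. The next two results limit the memory with which that is possible. In both, the files $W_n$ have size one.

\begin{lemma}
\label{lem:small}
Every achievable pair for a single library of $N$ files satisfies
\[
R+(K-1)M\ge N+\tfrac12(M-\mu)^+ .
\]
\end{lemma}

\begin{IEEEproof}
Since $N$ users can decode the whole library, $\sigma=R+NM-N\ge0$. This settles the case $N\le K-2$. For $N=K-1$ a sharper bound is known \cite{krj}, but the following argument suffices.

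Let user $u$ request $W_N$, and let the other users request all the other files. Exactly two of them, $v$ and $v'$, have the same request. Each of $(X,Z_{-\{u,v\}})$ and $(X,Z_{-\{u,v'\}})$ determines $W_{-N}$ and has entropy at most $R+(N-1)M$. Given either of them, $W_N$ therefore has entropy at least $M-\sigma$. The second contains $Z_v$, and $H(W_N|X)\le H(Z_u)\le M$, so
\[
H(Z_v|X,W_{-N})=I(Z_v;W_N|X,W_{-N})\le\sigma .
\]
Adding $Z_v$ to the first, we obtain
\[
M-2\sigma\le H(W_N|X,Z_{-u})\le H(Z_u|Z_{-u},W_{-N}).
\]
The average of the right side over $u$ is at most $1/K$. Hence $\sigma\ge\frac12(M-1/K)$.
\end{IEEEproof}

\begin{theorem}
\label{thm:lin}
For a single library of $K$ files, every pair achieved by codes that are linear in one phase satisfies
\[
R+(K-1)M\ge K-\frac1K+\frac1{K^2}\Big(M-\frac1{K-1}\Big)^{\!+}.
\]
\end{theorem}

\begin{IEEEproof}
Let $\sigma=R+(K-1)M-K+1/K$. We must show that $\sigma\ge0$ and $M\le\frac1{K-1}+K^2\sigma$. Only requests for $K$ distinct files are used.

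\emph{Step 1: bounds for all codes.} Put $g_{u,n}=H(Z_u|Z_{-u},W_{-n})$. If user $u$ requests $W_n$, then
\begin{equation}
K\le H(X,Z_{-u})+g_{u,n}.
\label{eq:basic}
\end{equation}
Thus $g_{u,n}\ge1/K-\sigma$ for all $u,n$. The chain rule gives
\[
H(Z_u|W_{-n})+\sum_{v\ne u}g_{v,n}\le H(Z_1,\dots,Z_K|W_{-n})\le1 .
\]
It follows that
\begin{equation}
g_{u,n}\le H(Z_u|W_{-n})\le\frac1K+(K-1)\sigma ,
\label{eq:col}
\end{equation}
and in particular $\sigma\ge0$. By \eqref{eq:basic} and \eqref{eq:col}, $H(X,Z_{-u})\ge R+(K-1)M-K\sigma$. Therefore, for $k\ne u$,
\begin{equation}
H(Z_k|X,Z_{-\{k,u\}})\ge M-K\sigma .
\label{eq:ind}
\end{equation}

For each $n\in\{2,\dots,K\}$, fix distinct requests in which user 1 asks for $W_n$, and let $X_n$ be the broadcast. Put
\[
V_n=W_{-\{1,n\}},\qquad Y_n=(Z_1,V_n).
\]
Apply \eqref{eq:ind} to $X_n$ with $k=1$ and $u$ the user requesting $W_1$. The conditioning variables determine $V_n$, so
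\begin{equation}
H(Z_1|X_n,V_n)\ge M-K\sigma .
\label{eq:own}
\end{equation}
Next let $i\in\{2,\dots,K\}\setminus\{n\}$, and let $k,u$ be the users requesting $W_1,W_i$ under $X_n$. Neither is user 1. Given $X_n$, the cache $Z_k$ determines $W_1$ and the caches $Z_{-\{k,u\}}$ determine $Y_i$. Hence \eqref{eq:ind} gives
\begin{equation}
I(W_1;Y_i|X_n)\le I(Z_k;Z_{-\{k,u\}}|X_n)\le K\sigma .
\label{eq:other}
\end{equation}

\emph{Step 2: the use of linearity.} We claim that there are functions $T_1,\dots,T_K$ of $W_1$, each a function of the next, such that for $2\le n\le K$
\begin{equation}
H(T_{n-1}|X_n)+I(W_1;Y_n|T_n)\le(K-2)K\sigma .
\label{eq:chain}
\end{equation}
For linear functions $U,U'$ of the files, let $U\wedge U'$ consist of the linear forms computable from each of them. It is a linear function of $U$ and of $U'$, and $I(U;U'|U\wedge U')=0$ by the dimension formula for subspaces.

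If the placement is linear, let $T_1$ be constant and let
\[
T_n=(W_1\wedge Y_2,\dots,W_1\wedge Y_n).
\]
Then $I(W_1;Y_n|T_n)=0$. For $2\le i<n$ we have $H(W_1\wedge Y_i|X_n)\le I(W_1;Y_i|X_n)\le K\sigma$ by \eqref{eq:other}. This proves \eqref{eq:chain}.

If the delivery is linear, let $T_K=W_1$ and $T_{i-1}=T_i\wedge X_i$. Then $H(T_{n-1}|X_n)=0$. For $i>n$, \eqref{eq:other} gives
\begin{align*}
I(T_i;Y_n|T_{i-1})&\le I(T_i;X_i,Y_n|T_{i-1})\\
&=I(T_i;Y_n|X_i)\le K\sigma .
\end{align*}
Summing over $i>n$ yields $I(W_1;Y_n|T_n)\le(K-n)K\sigma$, and \eqref{eq:chain} follows again.

\emph{Step 3: summation.} Since $W_1$ is independent of $V_n$,
\begin{align*}
I(W_1;Y_n)&=H(Z_1|V_n)-H(Z_1|W_{-n}),\\
I(T_{n-1};Y_n)&=I(T_{n-1};Z_1|V_n)\\
&\le I(X_n;Z_1|V_n)+H(T_{n-1}|X_n).
\end{align*}
Combining these with \eqref{eq:chain}, and then with \eqref{eq:col} and \eqref{eq:own}, we get
\begin{align*}
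&I(T_n;Y_n|T_{n-1})\\
&\quad=I(W_1;Y_n)-I(W_1;Y_n|T_n)-I(T_{n-1};Y_n)\\
&\quad\ge H(Z_1|X_n,V_n)-H(Z_1|W_{-n})-(K-2)K\sigma\\
&\quad\ge M-1/K-(K^2-1)\sigma .
\end{align*}
Every $Y_n$ is a function of $(Z_1,W_{-1})$. By the chain rule, the sum of the left side over $2\le n\le K$ is thus at most $I(W_1;Z_1,W_{-1})=H(Z_1|W_{-1})$. Using \eqref{eq:col} once more,
\[
(K-1)\Big(M-\frac1K-(K^2-1)\sigma\Big)\le\frac1K+(K-1)\sigma .
\]
This rearranges to $M\le\frac1{K-1}+K^2\sigma$.
\end{IEEEproof}

\section{Suboptimality Results}
\label{sec:sub}

\subsection{Libraries with Files of Equal Size}
\label{sec:equal}

We now allow any sizes $\alpha_1,\alpha_2>0$. Define
\begin{align*}
\underline M&=\mu\alpha_1+\frac{\alpha_2}{K-1},\qquad
\theta=\min\Big\{\frac{\alpha_1}f,\frac{\alpha_2}{K(m-1)}\Big\},\\
\overline M&=\underline M+\theta\Big(\frac j{K-1}-\mu f\Big).
\end{align*}
The last bracket equals $\frac1{K(K-1)}$ if $N=K-1$ and $\frac{2N-K}{K-1}$ otherwise. Hence $\overline M>\underline M$.

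\begin{theorem}
\label{thm:equal}
Let $K\ge3$ and $K/2<N<K$. Suppose Library 1 has $N$ files of size $\alpha_1$ and Library 2 has $K$ files of size $\alpha_2$. For $\underline M<M\le\overline M$ we have
\[
R^*(M)=\Lambda-(K-1)M,
\]
and linear codes approach this rate. In contrast, memory-sharing in which the code of Library 2 is linear in one phase satisfies
\[
\msl(M)\ge R^*(M)+\frac{M-\underline M}{K^2}>R^*(M).
\]
\end{theorem}

\begin{IEEEproof}
We use two known linear codes for files of size one. A library of $N$ files achieves $(M,R)=(\mu,N-N\mu)$. This is trivial for $\mu=0$ and is the code of \cite{cfl} for $\mu=1/K$. In both cases $R+(K-1)M=N$. A library of $K$ files achieves $(\frac1{K-1},K-1-\frac1K)$ \cite{gv}, for which $R+(K-1)M=K-\frac1K$.

Let $0\le\tau\le\theta$. Split off a part of size $\tau f$ from each file of Library 1 and a part of size $\tau K(m-1)$ from each file of Library 2. Apply Theorem~\ref{thm:ach} to these parts and the two known codes to the remainders. Rounding to whole blocks costs $o(F)$ bits. The total memory is
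\[
\underline M+\tau\Big(m-\mu f-\frac{K(m-1)}{K-1}\Big)
=\underline M+\tau\Big(\frac j{K-1}-\mu f\Big),
\]
which ranges over $[\underline M,\overline M]$. Adding the three contributions gives $R+(K-1)M=\Lambda$, which is optimal by Theorem~\ref{thm:conv}.

Now consider memory-sharing with $M_1+M_2=M$. After scaling by the file sizes, Lemma~\ref{lem:small} and Theorem~\ref{thm:lin} give
\begin{align*}
&R_1+R_2+(K-1)M-\Lambda\\
&\qquad\ge\frac12(M_1-\mu\alpha_1)^++\frac1{K^2}\Big(M_2-\frac{\alpha_2}{K-1}\Big)^{\!+}.
\end{align*}
The right side is at least $(M-\underline M)/K^2$.
\end{IEEEproof}

The interval need not become negligible relative to the cache size as $K$ grows. For $K\ge5$, $N=K-2$ and $\alpha_1\ge\alpha_2/3$, we have $\underline M=\frac{\alpha_2}{K-1}$ and $\overline M=\frac{4\alpha_2}{3K}$, so their ratio $\overline M/\underline M$ tends to $4/3$.

Theorem~\ref{thm:equal} also shows what the unrestricted conjecture would require. In the example of Section~\ref{sec:example}, memory-sharing can reach rate $6$ only with $M_1\le\frac13$, by Lemma~\ref{lem:small}. The single-library network with three files and three users would then have to approach $(M,R)=(\frac59,\frac{14}9)$. By Theorem~\ref{thm:lin}, codes doing so are nonlinear in both phases. Their placement also cannot be row-wise in the sense of \cite{tun}, because such placements satisfy $4M+3R\ge7$ \cite[Theorem~4]{tun}. We have not been able to exclude this point for all codes.

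\subsection{Libraries with Files of Arbitrary Size}
\label{sec:arbitrary}

The model of \cite{sg} permits unequal sizes within a library. With just one longer file, the separation holds against all codes. The reason is that, in the worst case, only one user requests the longer file, and its extra symbols can then play the role that Library 1 played above.

\begin{theorem}
\label{thm:arb}
Let $K\ge3$, $b\ge1$ and $n\ge K(K+3)/2-3$ be integers. Suppose Library 1 has two files of size $2$. Suppose Library 2 has $n$ files of size $b$ and one file of size $b+K$. Then
\[
R^*(2)\le K(b+1)+1,
\]
whereas memory-sharing of arbitrary codes satisfies
\[
\ms(2)\ge K(b+1)+\frac43 .
\]
\end{theorem}

\begin{IEEEproof}
\emph{Achievability.} Choose a field with distinct elements $\beta_0,\beta_1,\dots,\beta_K$. View the files $A_1,A_2$ of Library 1 as polynomials of degree at most one. Let $G$ be the long file and let $g_1,\dots,g_K$ be its last $K$ symbols. User $k$ stores
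\[
Z_k=\big(A_1(\beta_k)+g_k,\ A_2(\beta_k)+g_k\big).
\]
The server always sends the first $b$ symbols of every requested file of Library 2.

If at least two users request $G$, this takes at most $(K-1)b$ symbols. The server adds all the $g_k$, together with $A_1(\beta_0)$ and $A_2(\beta_0)$. Every user then knows $G$ and two values of each of $A_1,A_2$. The total is at most $(K-1)b+K+2\le K(b+1)+1$.

Otherwise, let $s$ be the user requesting $G$, or any user if there is none. Say that $s$ requests $A_1$; the other case is symmetric. The server adds
\[
A_1(\beta_0),\qquad A_2(\beta_s),\qquad g_k\ \ (k\ne s),
\]
for a total of at most $Kb+K+1$. User $s$ obtains $g_s$ from $A_2(\beta_s)$ and then $A_1(\beta_s)$ from the cache, and so decodes both requests. Every other user $k$ removes $g_k$ from the cache and has two values of each of $A_1,A_2$.

\emph{Converse for Library 1.} For two files of size one and three users, every code satisfies $3M+3R\ge5$ \cite[Proposition~4.8]{tian}. A code for $K$ users serves any three of them. Hence $M_1+R_1\ge10/3$.

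\emph{Converse for Library 2.} Let $\nu$ be the average of $H(Z_k|G)$ over the users. Number the users in a uniformly random order. Let user 1 request $D_1=G$, and let users $2,\dots,K$ request a uniformly random sequence $D_2,\dots,D_K$ of distinct short files. For each such choice, the chain rule applied to $I(X;Z_1,D_1,\dots,Z_K,D_K)$ gives, as in \cite[Lemma~2]{yma},
\[
R_2\ge\sum_{k=1}^KH(D_k|Z_1,\dots,Z_k,D_1,\dots,D_{k-1}).
\]
The first term is $b+K-H(Z_1)+H(Z_1|G)$, and its average is at least $b+K-M_2+\nu$. For $k\ge2$, the $k$th term is
\[
b-I(D_k;Z_1,\dots,Z_k|D_1,\dots,D_{k-1}).
\]
The $n-k+2$ candidates for $D_k$ are independent given $D_1,\dots,D_{k-1}$. The sum of this mutual information over the candidates is therefore at most $H(Z_1,\dots,Z_k|G)$, whose average is at most $k\nu$. Consequently
\[
M_2+R_2\ge K(b+1)+\nu\Big(1-\sum_{k=2}^K\frac k{n-k+2}\Big).
\]
The bracket is nonnegative because $\sum_{k=2}^Kk\le n-K+2$. Adding the bounds for the two libraries and using $M_1+M_2=2$ completes the proof.
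\end{IEEEproof}

For $K=3$, $b=1$ and $n=6$, coding across the libraries achieves rate $7$, while memory-sharing needs at least $22/3$. The gap of $1/3$ does not depend on $b$, so the long file may exceed the others by an arbitrarily small fraction of its length.

\section{Conclusion}

We have shown that mixing two libraries in the caches can lower the delivery rate below that of memory-sharing, for every number of users $K\ge3$. With equal file sizes inside libraries of $N$ and $K$ files, $K/2<N<K$, our codes are exactly optimal on an interval of cache sizes, and they disprove the conjecture of Sahraei and Gastpar for codes that are linear in at least one phase. When one file may be longer than the rest of its library, the separation holds against all codes. It remains to remove the linearity assumption in the equal-size case. For this it would be enough to show that the network with three files and three users needs a rate above $14/9$ at memory $5/9$.

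\end{document}
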